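# A Short Proof of the Minibatch Scaling Theorems for Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching is often trained on pairs chosen by entropic optimal transport (OT) within a minibatch. Chen & Levine (2026) proved that a large enough minibatch with small enough regularization has strictly lower stochastic-gradient variance and one-step integration error than a minibatch of any fixed size. Their proof identifies the limits of the couplings in both parameters and carries the regression loss through these limits. We replace this analysis with two finite-batch inequalities. Every way of pairing a batch of size $k$ leaves a regression loss of at least $\kappa^k$. The entropic pairing has excess transport cost at most $\Delta_n+2d\varepsilon\log n$ for every $n\le k$, where $\Delta_n\to0$. We obtain short proofs of both theorems under their original hypotheses, with a batch threshold for variance reduction that does not depend on the regularization.

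## 1 Introduction

A flow model learns by predicting the displacement between a source sample and the target sample paired with it. The part of this displacement that cannot be predicted produces gradient noise in training and error in one-step sampling. Minibatch OT aims to reduce it by choosing the pairs jointly (Pooladian et al., 2023; Tong et al., 2024). The entropic version has two parameters, the batch size $k$ and the regularization $\varepsilon$.

Chen & Levine (2026) showed that increasing $k$ eventually beats any fixed baseline $k_0$ when $\varepsilon$ is small. Their main result has two parts: Theorem 4.16 on gradient variance and Theorem 4.19 on integration error. The difficulty is that both couplings in the comparison move with $\varepsilon$. For the baseline, they prove convergence to a maximum-entropy optimal plan as $\varepsilon\to0$, and then continuity of the loss in total variation. For the large batch, they pass to the population entropic coupling and then let its regularization vanish.

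The comparison needs none of these limits. A source point in a batch of size $k_0$ has only $k_0$ candidate partners. With positive probability, all of them are far from a given prediction, and then no pairing rule can help. A large batch, in turn, can imitate a batch of size $n$ by subsampling, and the entropy penalty at size $n$ is at most $\varepsilon\log n$.

**Contributions.** We turn these observations into (i) a lower bound valid for every pairing rule and (ii) an upper bound uniform over all large batches. From them we prove both theorems in full. In the variance theorem, one batch threshold now serves all small $\varepsilon$. In both theorems, the baseline may use any pairing rule. The other three theorems of Chen & Levine follow in a few lines each (Appendix B.7).

**Related works.** The only earlier proof of these theorems that we know is the original one. Pooladian et al. (2023) bound the gradient variance at a fixed model input and prove asymptotic straightness. Boïté et al. (2026) and Jeon (2026) study convergence of the unregularized expected batch plan, with rates for finitely supported targets. Appendix A credits the ideas we reuse and lists the steps we remove.

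## 2 Preliminaries

**Couplings and residuals.** Fix $q_0,q_1\in\mathcal P_2(\mathbb R^d)$. Let $\Pi$ be the set of their couplings and $\pi_{\rm ind}=q_0\otimes q_1$. For $\pi\in\Pi$, draw $(X_0,X_1)\sim\pi$ and an independent uniform $t\in[0,1]$. Write $X_t=(1-t)X_0+tX_1$ and $U=X_1-X_0$, and set
$$
C(\pi)=\mathbb E_\pi\|U\|^2,\qquad \Delta(\pi)=C(\pi)-W_2^2(q_0,q_1),\qquad V_i=\mathbb E\|X_i-\mathbb EX_i\|^2 .
$$
We use two regression residuals, each minimized over Borel functions $g$:
$$
\mathsf R(\pi)=\min_g\mathbb E_\pi\|U-g(t,X_t)\|^2,\qquad
\mathsf R_0(\pi)=\min_g\mathbb E_\pi\|U-g(X_0)\|^2 .
$$
The first is attained at $u^\pi(t,X_t)=\mathbb E_\pi[U\mid t,X_t]$. The second is also the least error in predicting $X_1$ from $X_0$, which is attained at $m_\pi(X_0)=\mathbb E_\pi[X_1\mid X_0]$.

**Standard facts.** Beyond basic probability, including the almost sure weak convergence of empirical measures, we use the following.

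- **(F1)** Relative entropy is jointly convex. It does not increase when the same Markov kernel is applied to both arguments.
- **(F2)** $W_2$ is a metric on $\mathcal P_2$, and optimal couplings exist. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of continuous functions of at most quadratic growth (Villani, 2003, Theorems 1.3, 7.3 and 7.12). In particular, $\Pi$ is $W_2$-compact by Prokhorov's theorem.
- **(F3)** If $q_0\ll\mathcal L^d$, the minimizer of $C$ on $\Pi$ is unique and has the form $\pi^\star=(\mathrm{id},T)_\#q_0$ (Brenier, 1991).

## 3 Minibatch OT for Flow Matching

Draw $x_1,\dots,x_k\sim q_0$ and $y_1,\dots,y_k\sim q_1$, all independent. A *plan* is a nonnegative $k\times k$ matrix whose rows and columns each sum to $1/k$. Choose a plan as any measurable function of the batches, and draw indices $(I,J)$ from it. The law of $(x_I,y_J)$ belongs to $\Pi$, and we call it a *$k$-batch coupling*.

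Let $c_{ij}=\|x_i-y_j\|^2/(2d)$ and $Q_k=\mathbf 1\mathbf 1^\top/k^2$. For $\varepsilon\ge0$, define
$$
S_{k,\varepsilon}=\mathbb E\min_{P\text{ plan}}\big\{\langle c,P\rangle+\varepsilon\,\mathrm{KL}(P\|Q_k)\big\},\tag{1}
$$
and let $\pi_{k,\varepsilon}$ be the $k$-batch coupling given by the minimizer. At $\varepsilon=0$ we break ties measurably and write $\Delta_k=\Delta(\pi_{k,0})$. Since relative entropy is nonnegative,
$$
C(\pi_{k,\varepsilon})\le 2d\,S_{k,\varepsilon},\quad\text{with equality if }\varepsilon=0\text{ or }k=1 .\tag{2}
$$
Note that $\pi_{1,\varepsilon}=\pi_{\rm ind}$. For $\varepsilon>0$, the population entropic coupling $\pi_\varepsilon$ is the minimizer on $\Pi$ of
$$
\mathcal F_\varepsilon(\pi)=\frac{C(\pi)}{2d}+\varepsilon\,\mathrm{KL}(\pi\|\pi_{\rm ind}).
$$

## 4 Main Results

### 4.1 On stochastic gradient variance

We work under the model hypotheses of Chen & Levine (2026). As in their paper, the model has a trainable output bias: $v_\theta=\bar v_\eta+b$ with $\theta=(\eta,b)$. All proofs are in Appendix B.

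**Assumption 4.1** (Realizability). For each coupling $\pi$ considered, some $\theta$ satisfies $v_\theta(t,X_t)=u^\pi(t,X_t)$ almost surely.

**Assumption 4.2** (Optimality). The parameter $\theta_\pi^\star$ globally minimizes $\mathbb E_\pi\|v_\theta(t,X_t)-U\|^2$. The Jacobian $D_\pi=\nabla_\theta v_\theta(t,X_t)|_{\theta=\theta_\pi^\star}$ exists almost surely, and the gradient $G_\pi=2D_\pi^\top(v_{\theta^\star_\pi}(t,X_t)-U)$ is square integrable.

Write $\sigma^2(\pi)=\operatorname{Tr}\operatorname{Cov}(G_\pi)$ and $M_\pi=\operatorname{ess\,sup}\|D_\pi\|_{\rm op}^2$. We first relate the variance to the residual and the excess cost.

**Proposition 4.3.** *Every $\pi\in\Pi$ satisfies $\mathsf R(\pi)\le\Delta(\pi)$. Under Assumptions 4.1 and 4.2, with the convention $0\cdot\infty=0$,*
$$
4\mathsf R(\pi)\le\sigma^2(\pi)\le4M_\pi\mathsf R(\pi).\tag{3}
$$

The next two propositions carry the argument. The first bounds the baseline from below, whatever its regularization.

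**Proposition 4.4** (Lower bound). *There are constants $\kappa,\kappa_0\ge0$, depending only on $q_0$ and $q_1$, such that every $k$-batch coupling $\pi$ satisfies*
$$
\mathsf R(\pi)\ge\kappa^k,\qquad \mathsf R_0(\pi)\ge\kappa_0^k .\tag{4}
$$
*We have $\kappa>0$ if $\mathsf R(\pi_{\rm ind})>0$, and $\kappa_0>0$ if $q_1$ is not a Dirac mass.*

The second bounds all large batches from above at once.

**Proposition 4.5** (Upper bound). *For $1\le n\le k$ and $\varepsilon\ge0$, we have $S_{k,\varepsilon}\le S_{n,\varepsilon}\le S_{n,0}+\varepsilon\log n$, and hence*
$$
\Delta(\pi_{k,\varepsilon})\le\Delta_n+2d\varepsilon\log n.\tag{5}
$$
*Moreover, $\Delta_n\to0$ as $n\to\infty$.*

Together, the three propositions give
$$
4\kappa^k\ \le\ \sigma^2(\pi_{k,\varepsilon})\ \le\ 4M_{\pi_{k,\varepsilon}}\,(\Delta_n+2d\varepsilon\log n)\qquad(n\le k).\tag{6}
$$
The variance theorem follows by choosing $n$ and then $\varepsilon$.

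**Theorem 4.6** (Chen & Levine, Theorem 4.16, with a uniform threshold). *Fix $k_0\ge1$. Suppose that $\mathsf R(\pi_{\rm ind})>0$ and that Assumptions 4.1 and 4.2 hold for the couplings $\pi_{k,\varepsilon}$. Then each of them satisfies (3).*

*Suppose also that $M_{\pi_{k,\varepsilon}}\le M<\infty$ whenever $k\ge K_J$ and $0<\varepsilon\le\varepsilon_J$, for some $K_J\in\mathbb N$ and $\varepsilon_J>0$. Then there are $K>k_0$ and $\bar\varepsilon>0$ such that*
$$
\sigma^2(\pi_{k,\varepsilon})<\sigma^2(\pi_{k_0,\varepsilon})\qquad\text{for all }k\ge K\text{ and }0<\varepsilon\le\bar\varepsilon .
$$
*The same $K$ and $\bar\varepsilon$ work if $\pi_{k_0,\varepsilon}$ is replaced by any $k_0$-batch coupling satisfying the two assumptions.*

### 4.2 On integration-error reduction

One Euler step from time $0$ sends $X_0$ to $m_\pi(X_0)$. No model hypotheses are needed in this subsection.

**Definition 4.7.** The one-step error of $\pi$ is $\mathrm{err}(\pi)=W_2^2\big((m_\pi)_\#q_0,\,q_1\big)$. In particular, $\mathrm{err}(\pi_{\rm ind})=V_1$.

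The residual $\mathsf R_0$ controls this error from both sides, as $\mathsf R$ controls the variance.

**Proposition 4.8.** *Suppose that $q_0\ll\mathcal L^d$ and that $q_1$ is not a Dirac mass. Every $\pi\in\Pi$ satisfies*
$$
\frac{\mathsf R_0(\pi)^2}{4V_1}\le\mathrm{err}(\pi)\le\mathsf R_0(\pi)\le V_1-\frac{(C(\pi_{\rm ind})-C(\pi))^2}{4V_0}.\tag{7}
$$
*If $\rho_k\in\Pi$ and $\Delta(\rho_k)\to0$, then $\mathrm{err}(\rho_k)\to0$.*

The bounds (4) and (5) therefore apply to integration as well.

**Theorem 4.9** (Chen & Levine, Theorem 4.19, with an arbitrary baseline). *Suppose that $q_0\ll\mathcal L^d$ and that $q_1$ is not a Dirac mass.*

*(i) For every $\varepsilon>0$ and $k\ge2$,*
$$
\mathrm{err}(\pi_{k,\varepsilon})\le V_1-\frac{d^2(S_{1,\varepsilon}-S_{k,\varepsilon})^2}{V_0}<\mathrm{err}(\pi_{\rm ind}),
$$
*and the middle expression is non-increasing in $k$.*

*(ii) Let $0<\varepsilon_k\to0$ and fix $k_0\ge1$. There is $k_1>k_0$ such that $\mathrm{err}(\pi_{k,\varepsilon_k})<\mathrm{err}(\pi)$ for all $k>k_1$ and all $k_0$-batch couplings $\pi$. In particular, this holds for $\pi=\pi_{k_0,\varepsilon_k}$.*

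*(iii) For every fixed $\varepsilon>0$, $\mathrm{err}(\pi_{k,\varepsilon})\to\mathrm{err}(\pi_\varepsilon)$ as $k\to\infty$.*

## 5 Conclusion

The advantage of large minibatches rests on two facts. A fixed number of candidate partners leaves a positive residual under every pairing rule, and subsampling caps the price of regularization. Both are finite-batch statements, so the comparison does not require the limit of a coupling at fixed $k$ or fixed $\varepsilon$. The bound $\kappa^k$ is crude because it ignores how the pairs are chosen. Thresholds of practical size would need a lower bound adapted to OT.

## References

- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 2000.
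- S. Boïté, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 1991.
- P. Chen and S. Levine. Scaling online optimal transport minibatches for flow matching. arXiv:2610.18838, 2026.
- S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 2022a.
- S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022b.
- K. Fatras, Y. Zine, R. Flamary, R. Gribonval, and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
- J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
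- A.-A. Pooladian, H. Ben-Hamu, C. Domingo-Enrich, B. Amos, Y. Lipman, and R. T. Q. Chen. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.
- A. Tong, K. Fatras, N. Malkin, G. Huguet, Y. Zhang, J. Rector-Brooks, G. Wolf, and Y. Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

## A Further Related Works

**Sources of the two bounds.** Chen & Levine use the event that all $k$ candidate partners lie in a given set to show that batch couplings have the same null sets as $\pi_{\rm ind}$. Proposition 4.4 makes that observation quantitative and uniform over predictors.

Averaging sub-batch plans goes back to Fatras et al. (2020). Monotonicity of the expected value appears in Boïté et al. (2026) for $\varepsilon=0$, and in Chen & Levine, by leave-one-out averaging, for $\varepsilon>0$. Eckstein & Nutz (2022b) balance the entropy bound $\log n$ against a quantization error. Proposition 4.5 strikes the same balance using subsamples.

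**Steps shared with the original proof.** Inequality (3), the upper bounds and compactness argument in Proposition 4.8, the $2\times2$ perturbation, and the outline of Theorem 4.9(iii) follow Chen & Levine. So do the ball integral and the mixture argument in B.7. We prove each of these below.

The competitor plan in Theorem 4.9(iii) is the *shadow* of Eckstein & Nutz (2022a), and the last step of that proof is Scheffé's argument. The inequality $\mathsf R\le\Delta$ is a known consequence of Benamou & Brenier (2000). We obtain it directly by differentiating $W_2$ along the path, as in Ambrosio et al. (2008, Chapter 8).

**Steps removed.** Our proofs use none of the following parts of the original argument:

- the maximum-entropy limit of the baseline and the total-variation continuity of $\mathsf R$ (their Lemma B.9);
- almost sure convergence of the empirical entropic plans and semicontinuity of $\mathsf R$ (their Proposition 4.15 and Lemma B.6);
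- the identification of the entropic problems on indices and on measures (their Lemma B.8);
- the cited vanishing-regularization theorem and the block approximation of $\pi^\star$;
- the Pythagorean inequality for entropy and the truncation argument for conditional means.

## B Missing Proofs

### B.1 Proposition 4.3

*Proof.* The function $w(s)=W_2(q_0,\operatorname{Law}X_s)$ is Lipschitz, because $X_{s+h}=X_s+hU$. For almost every $s\in(0,1)$, it is differentiable at $s$ and $u_s:=u^\pi(s,X_s)$ equals $\mathbb E[U\mid X_s]$. Fix such an $s$. Couple $X'\sim q_0$ optimally with $X_s$, conditionally independently of $U$ given $X_s$. Then
$$
w(s+h)^2\le\mathbb E\|X_s-X'+hU\|^2=w(s)^2+2h\,\mathbb E\langle X_s-X',u_s\rangle+h^2C(\pi).
$$
If $w(s)>0$, Cauchy–Schwarz gives $w'(s)\le\|u_s\|_{L^2}$. If $w(s)=0$, then $s$ is a minimum and $w'(s)=0$. Integrating,
$$
W_2^2(q_0,q_1)=w(1)^2\le\int_0^1\mathbb E\|u_s\|^2\,ds=C(\pi)-\mathsf R(\pi).
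$$

Under the two assumptions, $v_{\theta^\star_\pi}(t,X_t)=u^\pi(t,X_t)$ almost surely, by uniqueness of the $L^2$ projection. Thus $G_\pi=2D_\pi^\top(u^\pi-U)$ has conditional mean zero given $(t,X_t)$, and $\sigma^2(\pi)=\mathbb E\|G_\pi\|^2\le4M_\pi\mathsf R(\pi)$. The bias coordinates of $G_\pi$ are $2(u^\pi-U)$, which gives $\sigma^2(\pi)\ge4\mathsf R(\pi)$. ∎

### B.2 Proposition 4.4

*Proof.* Let $Z=(t,X_t)$. Under $\pi_{\rm ind}$, let $U'$ be a conditionally independent copy of $U$ given $Z$, and set
$$
\kappa=\tfrac14\,\mathbb E\big[1\wedge\|U-U'\|^2\big].
$$
Since $\mathbb E\|U-U'\|^2=2\mathsf R(\pi_{\rm ind})$, we have $\kappa>0$ whenever $\mathsf R(\pi_{\rm ind})>0$.

Fix a Borel predictor $g$, and regard $1\wedge\|U-g(Z)\|^2$ as a function $h(t,X_0,X_1)$. The inequality
$$
1\wedge\|U-U'\|^2\le2\big(1\wedge\|U-g(Z)\|^2\big)+2\big(1\wedge\|U'-g(Z)\|^2\big)
$$
gives $\mathbb E_{\pi_{\rm ind}}h\ge\kappa$.

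In a $k$-batch coupling $\pi$, the index $I$ is uniform conditionally on the batches. Hence $x_I$ has law $q_0$ and is independent of $y_1,\dots,y_k$. Since $0\le h\le1$, the selected value of $h$ is at least the product over all candidates. By independence and Jensen's inequality,
$$
\mathbb E\,h(t,x_I,y_J)\ge\mathbb E\prod_{j=1}^kh(t,x_I,y_j)
=\mathbb E\Big[\Big(\int h(t,x_I,y)\,q_1(dy)\Big)^{k}\Big]\ge\big(\mathbb E_{\pi_{\rm ind}}h\big)^k\ge\kappa^k .
$$
The left side is at most $\mathbb E_\pi\|U-g(Z)\|^2$. Minimizing over $g$ gives $\mathsf R(\pi)\ge\kappa^k$.

The same argument with $Z=X_0$ defines $\kappa_0$ and gives $\mathsf R_0(\pi)\ge\kappa_0^k$. In that case $\mathbb E\|U-U'\|^2=2V_1$, which is positive unless $q_1$ is a Dirac mass. ∎

### B.3 Proposition 4.5

*Proof.* Fix the batches. For $n$-element sets $A,B\subseteq\{1,\dots,k\}$, let $P^{AB}$ be an optimal plan in (1) for the sub-batches $(x_i)_{i\in A}$ and $(y_j)_{j\in B}$, padded with zeros to size $k\times k$. Let $Q^{AB}=\mathbf 1_A\mathbf 1_B^\top/n^2$.

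Average over all pairs $(A,B)$. The average of $P^{AB}$ is a plan of size $k$, and the average of $Q^{AB}$ is $Q_k$. By joint convexity (F1), the minimum in (1) is at most the average of the sub-batch minima. Taking expectations gives $S_{k,\varepsilon}\le S_{n,\varepsilon}$.

A plan $P$ of size $n$ has entries at most $1/n$, so $\mathrm{KL}(P\|Q_n)\le\log n$. Thus $S_{n,\varepsilon}\le S_{n,0}+\varepsilon\log n$, and (5) follows from (2).

Finally, let $\widehat q_{0,n}$ and $\widehat q_{1,n}$ be the empirical measures, and put $a_n=W_2(\widehat q_{0,n},q_0)+W_2(\widehat q_{1,n},q_1)$. The strong law and (F2) give $a_n\to0$ almost surely. Also, $a_n^2$ is at most a constant plus $\frac4n\sum_{i\le n}(\|x_i\|^2+\|y_i\|^2)$, and these averages are uniformly integrable. Hence
$$
\mathbb E a_n^2\to0.\tag{8}
$$
Since $C(\pi_{n,0})=\mathbb E\,W_2^2(\widehat q_{0,n},\widehat q_{1,n})\le\mathbb E(W_2(q_0,q_1)+a_n)^2$, we get $\Delta_n\to0$. ∎

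### B.4 Theorem 4.6

*Proof.* Proposition 4.3 gives (3). Since $\kappa>0$, we can choose $K>\max\{k_0,K_J\}$ with $M\Delta_K<\kappa^{k_0}$. Then choose $\bar\varepsilon\in(0,\varepsilon_J]$ with $M(\Delta_K+2d\bar\varepsilon\log K)<\kappa^{k_0}$.

Let $k\ge K$ and $0<\varepsilon\le\bar\varepsilon$, and let $\pi$ be a $k_0$-batch coupling satisfying the two assumptions. By (6), (4) and (3),
$$
\sigma^2(\pi_{k,\varepsilon})\le4M(\Delta_K+2d\varepsilon\log K)<4\kappa^{k_0}\le\sigma^2(\pi).\qquad∎
$$

### B.5 Proposition 4.8

*Proof.* The hypotheses give $V_0,V_1>0$. The $W_2$-distances from $\delta_{\mathbb EX_1}$ to $q_1$ and to $(m_\pi)_\#q_0$ are $\sqrt{V_1}$ and $\sqrt{V_1-\mathsf R_0(\pi)}$, respectively. By the triangle inequality,
$$
\sqrt{\mathrm{err}(\pi)}\ge\sqrt{V_1}-\sqrt{V_1-\mathsf R_0(\pi)}\ge\frac{\mathsf R_0(\pi)}{2\sqrt{V_1}}.
$$
The coupling $(m_\pi(X_0),X_1)$ gives $\mathrm{err}(\pi)\le\mathsf R_0(\pi)$. Next, put
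$$
\beta=\mathbb E_\pi\langle X_0-\mathbb EX_0,\,X_1-\mathbb EX_1\rangle=\tfrac12\big(C(\pi_{\rm ind})-C(\pi)\big).
$$
The affine predictor $\mathbb EX_1+(\beta/V_0)(X_0-\mathbb EX_0)$ of $X_1$ has mean squared error $V_1-\beta^2/V_0$. This completes (7).

If $\Delta(\rho_k)\to0$, every cluster point of $(\rho_k)$ in the compact set $\Pi$ minimizes $C$. Thus $\rho_k\to\pi^\star$ in $W_2$, by (F2) and (F3). For bounded continuous $g$,
$$
\mathrm{err}(\rho_k)\le\mathsf R_0(\rho_k)\le\mathbb E_{\rho_k}\|X_1-g(X_0)\|^2\longrightarrow\|T-g\|_{L^2(q_0)}^2 .
$$
Such $g$ are dense in $L^2(q_0)$, so $\mathrm{err}(\rho_k)\to0$. ∎

### B.6 Theorem 4.9

*Proof of (i).* By (2) and Proposition 4.5,
$$
C(\pi_{\rm ind})-C(\pi_{k,\varepsilon})\ge2d\,(S_{1,\varepsilon}-S_{k,\varepsilon})\ge0,
$$
and the middle term is non-decreasing in $k$. With (7), this proves the bound and its monotonicity.

For strictness, it suffices to show $S_{2,\varepsilon}<S_{1,\varepsilon}$. At the plan $\frac14\left(\begin{smallmatrix}1+s&1-s\\1-s&1+s\end{smallmatrix}\right)$, the objective in (1) equals
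$$
\langle c,Q_2\rangle-\frac{s}{4d}\langle x_1-x_2,\,y_1-y_2\rangle+O(s^2).
$$
The minimum is therefore at most $\langle c,Q_2\rangle$, and is strictly smaller when $\langle x_1-x_2,y_1-y_2\rangle\ne0$. This event has positive probability, since $q_0\ll\mathcal L^d$ and $\mathbb P(y_1\ne y_2)>0$. As $\mathbb E\langle c,Q_2\rangle=S_{1,\varepsilon}$, the claim follows.

*Proof of (ii).* By (5), $\limsup_k\Delta(\pi_{k,\varepsilon_k})\le\Delta_n$ for every $n$. Hence $\Delta(\pi_{k,\varepsilon_k})\to0$, and Proposition 4.8 gives $\mathrm{err}(\pi_{k,\varepsilon_k})\to0$. By (4) and (7), every $k_0$-batch coupling has error at least $\kappa_0^{2k_0}/(4V_1)>0$.

*Proof of (iii).* We first show that
$$
\mathcal F_\varepsilon(\pi_\varepsilon)\le\mathcal F_\varepsilon(\pi_{k,\varepsilon})\le S_{k,\varepsilon}\le\frac{\mathbb E\big(\sqrt{C(\pi_\varepsilon)}+a_k\big)^2}{2d}+\varepsilon\,\mathrm{KL}(\pi_\varepsilon\|\pi_{\rm ind}).\tag{9}
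$$
The first inequality is the optimality of $\pi_\varepsilon$.

For the second, compare two joint laws of the batches and $(I,J)$. In one the indices are drawn from the optimal plan, and in the other from $Q_k$. Their relative entropy is the expected KL term in (1). Their images under the map to $(x_I,y_J)$ are $\pi_{k,\varepsilon}$ and $\pi_{\rm ind}$, so (F1) applies. The cost terms on the two sides are equal.

For the third, fix the batches. An optimal coupling of $q_0$ with $\widehat q_{0,k}$ gives a kernel that sends $X_0\sim q_0$ to a uniform index $I$ with $\|X_0-x_I\|_{L^2}=W_2(q_0,\widehat q_{0,k})$. Repeated points share their mass equally. Define a kernel from $X_1$ to $J$ in the same way. The product of the two kernels sends $\pi_{\rm ind}$ to $Q_k$, and sends $\pi_\varepsilon$ to a plan $P$. By (F1), $\mathrm{KL}(P\|Q_k)\le\mathrm{KL}(\pi_\varepsilon\|\pi_{\rm ind})$. By Minkowski's inequality, $\sqrt{2d\langle c,P\rangle}\le\sqrt{C(\pi_\varepsilon)}+a_k$. This proves (9).

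By (8) and (9), $e_k:=\mathcal F_\varepsilon(\pi_{k,\varepsilon})-\mathcal F_\varepsilon(\pi_\varepsilon)\to0$. Both objectives are finite, so $\pi_{k,\varepsilon}$ and $\pi_\varepsilon$ have densities $f_k$ and $f$ with respect to $\pi_{\rm ind}$. For $|s|\le1$, comparing second derivatives gives
$$
(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2 .
$$
Use the optimality of $\pi_\varepsilon$, then this inequality at $s=(f_k-f)/(f_k+f)$ with $0/0=0$, and then Cauchy–Schwarz:
$$
e_k\ge\mathcal F_\varepsilon(\pi_{k,\varepsilon})+\mathcal F_\varepsilon(\pi_\varepsilon)-2\mathcal F_\varepsilon\Big(\frac{\pi_{k,\varepsilon}+\pi_\varepsilon}2\Big)
\ge\frac\varepsilon2\int\frac{(f_k-f)^2}{f_k+f}\,d\pi_{\rm ind}\ge\frac\varepsilon4\|f_k-f\|_{L^1}^2 .
$$
Thus $f_k\to f$ in $L^1(\pi_{\rm ind})$.

For $q_0$-almost every $x$, we have $m_{\pi_{k,\varepsilon}}(x)-m_{\pi_\varepsilon}(x)=\int y\,(f_k-f)(x,y)\,q_1(dy)$ and $\int|f_k-f|(x,y)\,q_1(dy)\le2$. By Cauchy–Schwarz,
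$$
\|m_{\pi_{k,\varepsilon}}-m_{\pi_\varepsilon}\|^2_{L^2(q_0)}\le2\int\|y\|^2|f_k-f|\,d\pi_{\rm ind}=4\int\|y\|^2(f-f_k)_+\,d\pi_{\rm ind}\longrightarrow0 .
$$
The equality holds because both couplings have second marginal $q_1$. The limit follows from dominated convergence, since the integrand tends to zero in measure and is at most $\|y\|^2f$. Hence $(m_{\pi_{k,\varepsilon}})_\#q_0\to(m_{\pi_\varepsilon})_\#q_0$ in $W_2$, and the errors converge. ∎

### B.7 The other theorems of Chen & Levine

The proofs of Theorems 4.6 and 4.9 are complete. We now recover the three remaining theorems of Chen & Levine (2026), under Assumptions 4.1 and 4.2 for the couplings involved.

**Population OT (their Theorem 4.5).** Proposition 4.3 gives $\sigma^2(\pi^\star)=0$. Suppose that $q_0$ and $q_1$ have densities at least $\gamma$ on a ball $B(\bar x,2r)$. For fixed $t$, the linear map $(X_0,X_1)\mapsto(X_t,U)$ has determinant one. Under $\pi_{\rm ind}$, the pair $(X_t,U)$ therefore has density at least $\gamma^2$ on $B(\bar x,r)\times B(0,r)$. The integral $\int_{B(0,r)}\|u-a\|^2du$ is smallest at $a=0$. Writing $\omega_d$ for the volume of the unit ball, we obtain
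$$
\sigma^2(\pi_{\rm ind})-\sigma^2(\pi^\star)\ge4\mathsf R(\pi_{\rm ind})\ge4\gamma^2\omega_dr^d\int_{B(0,r)}\|u\|^2du=\frac{4d\gamma^2\omega_d^2}{d+2}\,r^{2d+2}.
$$

**Population entropic OT (their Theorem 4.12).** Suppose that $\mathsf R(\pi_{\rm ind})>0$. Let $A$ be the zero set of $d\pi_\varepsilon/d\pi_{\rm ind}$. Convexity of $r\log r$, applied off $A$, gives
$$
\mathcal F_\varepsilon\big((1-s)\pi_\varepsilon+s\pi_{\rm ind}\big)\le(1-s)\mathcal F_\varepsilon(\pi_\varepsilon)+s\mathcal F_\varepsilon(\pi_{\rm ind})+\varepsilon\,\pi_{\rm ind}(A)\,s\log s .
$$
For small $s>0$, this contradicts optimality unless $\pi_{\rm ind}(A)=0$. So an identity $U=g(t,X_t)$ holding almost surely under $\pi_\varepsilon$ would also hold under $\pi_{\rm ind}$. Hence $\mathsf R(\pi_\varepsilon)>0$, and Proposition 4.3 gives
$$
0<\sigma^2(\pi_\varepsilon)\le4M_{\pi_\varepsilon}\Delta(\pi_\varepsilon).
$$
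The proof of (9) uses only $q_0,q_1\in\mathcal P_2(\mathbb R^d)$. With Proposition 4.5, it gives $\Delta(\pi_\varepsilon)\le\Delta_n+2d\varepsilon\log n$ for every $n$, so $\Delta(\pi_\varepsilon)\to0$ as $\varepsilon\to0$. If $M_{\pi_\varepsilon}$ stays bounded, then $\sigma^2(\pi^\star)<\sigma^2(\pi_\varepsilon)<\sigma^2(\pi_{\rm ind})$ for all small $\varepsilon>0$.

**Unregularized minibatches (their Theorem 4.14).** Propositions 4.3 and 4.5 give $\sigma^2(\pi_{k,0})\le4M_{\pi_{k,0}}\Delta_k$ with $\Delta_k\to0$. If $M_{\pi_{k,0}}$ stays bounded, the variance tends to zero and eventually falls below any positive baseline. ∎
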